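# Score-based generative models learn Barron tilts of a Gaussian at the minimax rate in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score-based generative models (SGMs) are known to learn a density $p_0\propto e^{f(x)-|x|^2/2}$ on $\mathbb R^d$ at a dimension-independent rate when $f$ is close to a neural network of small path norm. The known bound requires at least $\epsilon^{-16}$ samples for total variation error $\epsilon$, times a factor superpolynomial in $d$. We reduce this to $\epsilon^{-4}$ with polynomial prefactors and remove the growth and smoothness conditions on $f$. When $f$ has Barron norm at most $B$, we also prove matching lower bounds. For fixed $d$ and $B$, the optimal sample size has exact order $\epsilon^{-4+6/(d+3)}$. For $d\ge20\log(B/\epsilon)$, it is $B^2(B^2+\log d)\epsilon^{-4}$ up to a power of $\log(B/\epsilon)$. Both are attained by denoising score matching over ReLU networks with shared weights.

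## 1 Introduction

An SGM adds Gaussian noise to its training data, learns the scores of the noisy distributions by regression, and generates new samples by running the noising process backwards. Under smoothness assumptions alone, any such method needs a number of samples exponential in the dimension. It is therefore natural to ask how much data is needed when the target has a structure suited to neural networks.

Cole and Lu (2024) studied this question for *Gaussian tilts*
$$p_0(x)\propto \exp\big(f(x)-|x|^2/2\big),$$
where $f$ is locally approximated by a ReLU network of depth $L$ and path norm $\eta$. They assume that $f$ is $C^1$ and satisfies $-\alpha|x|^2\le f\le\beta|x|^2$ at infinity, with $\alpha,\beta$ small. Their main result (Proposition 3) gives total variation error $O(\epsilon)$ from a sample size of order at least
$$4^L(1+2\alpha)^{12d}\,\eta^4\,\epsilon^{-16}.$$
They ask whether the prefactors can be polynomial in $d$, whether $f$ may decay arbitrarily fast, and what the sharp rate is. This paper answers the three questions.

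### 1.1 Our contributions

1. Suppose that $f$ is within $\epsilon$ of a network of path norm $K$ on a ball of radius $R$ carrying mass $1-\epsilon$. We prove that $O(K^2R^2L\epsilon^{-4})$ samples suffice, with no other assumption (Proposition 3).
2. For the Barron ball, we determine the minimax sample complexity up to constants for fixed $d,B$, and up to logarithms, jointly in $d,B,\epsilon$, in high dimension. An SGM attains it (Propositions 4 and 5).
3. These results use weight sharing. We also show that ordinary path-norm-bounded networks, trained separately at each time, learn a fixed Barron ball from $d^2\epsilon^{-4}(d/\epsilon)^{o(1)}$ samples (Proposition 6).

### 1.2 Related work

Sampling guarantees given an accurate score were proved by Chen et al. (2023) and Conforti et al. (2025), among others. Minimax rates over smoothness classes appear in Oko et al. (2023) and Gao and Jiao (2026), with exponents that vanish as $d$ grows. Kwon et al. (2025) and Fan et al. (2025) avoid this for factorizable densities, the former using weight-sharing networks.

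The closest recent result is that of Liu, Yang and Zhu (2026). They obtain total variation error $\widetilde O(N^{-(d+3)/(4d+6)})$ with shallow score networks, for fixed $d$ and a fixed target with more than $d/2$ weak derivatives. A Barron tilt may have only one weak derivative, and neither class contains the other. We obtain this exponent uniformly over the Barron ball, without logarithms, with constants polynomial in $d$ and $B$, and with a matching lower bound.

The exponent comes from the metric entropy of shallow networks on bounded domains (Siegel and Xu, 2024), and it is known in regression (Parhi and Nowak, 2023). Our multiscale approximation and our first lower bound adapt ideas of Siegel and Xu to unbounded, exponentially weighted domains, with explicit constants. Domingo-Enrich et al. (2021) proved an $N^{-1/2}$ Kullback–Leibler bound for maximum likelihood with Barron energies on a compact domain. Proposition 2(a) uses the same kind of argument.

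Two other ideas are borrowed. Approximating the drift by a ratio of Monte Carlo sums is due to Tzen and Raginsky (2019) and Cole and Lu (2024). The identity between the integrated denoising loss of an exact score and the log-likelihood is also known; see Song et al. (2021) and Chewi et al. (2025). We prove a version for finite ReLU networks on a finite time grid, uniform over the hypothesis class.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian law and its density, $u^+=\max(u,0)$, and $\tilde x=(x,1)$. The probability density proportional to $e^g\gamma$ is $q_g$. We set $\mathcal D_2(p\|q)=\log\int p^2/q$.

The letters $C,c$ denote positive **absolute** constants, which may change between occurrences, also in exponents. Throughout, $\epsilon,\delta\in(0,1/4]$ and $B,K,L,R,\Lambda,\rho\ge1$. For $a\in\{0,1\}$, a distribution has *type $(a,\rho)$* if it is the law of $aZ+V$, where $Z\sim\gamma$, $|V|\le\rho$, and $V$ may depend on $Z$.

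## 2 Background

### 2.1 A primer on SGMs

The forward process is $dX_t=-X_t\,dt+\sqrt2\,dW_t$. Given $X_0=x$, its value at time $t$ has the law of $e^{-t}x+\sigma_t\xi$, where $\sigma_t^2=1-e^{-2t}$ and $\xi\sim\gamma$.

Fix a step $h\le1/3$. Put $M=\lceil h^{-1}\log(1/h)\rceil$, $t_k=kh$ and $T=Mh$. Given vector fields $\mathbf s=(s_1,\dots,s_M)$, the exponential integrator draws $Y_M\sim\gamma$ and sets
$$Y_{k-1}=e^hY_k+2(e^h-1)s_k(Y_k)+\sqrt{e^{2h}-1}\,\zeta_k,$$
with independent $\zeta_k\sim\gamma$. The law of $Y_0$ is denoted by $p_{\mathbf s}$.

**Loss function.** The denoising loss at a data point $x$ is
$$\ell(\mathbf s,x)=h\sum_{k=1}^M\mathbb E_\xi\big|s_k(e^{-t_k}x+\sigma_{t_k}\xi)+\xi/\sigma_{t_k}\big|^2 .$$
Let $P_N$ denote the average over $N$ i.i.d. observations. An *empirical risk minimizer* $\hat{\mathbf s}$ is any measurably chosen member of the hypothesis class that minimizes $P_N\ell(\mathbf s,\cdot)$ to within $\epsilon^2$. The SGM outputs $\hat p=p_{\hat{\mathbf s}}$.

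### 2.2 Neural networks

Define
$$\mathcal F_0=\{\theta\cdot\tilde x:\|\theta\|_1\le1\},\qquad 
\mathcal F_L=\Big\{\sum_{i=1}^m a_i\phi_i^+:\ m<\infty,\ \sum_i|a_i|\le1,\ \phi_i\in\mathcal F_{L-1}\Big\}.$$
Then $K\mathcal F_L$ consists of the ReLU networks with $L$ hidden layers and path norm at most $K$. They are $K$-Lipschitz for $\|\cdot\|_\infty$, and hence for $|\cdot|$.

Our score networks contain one trainable scalar network $g$. The other components are *frozen*: nodes $\xi_1,\dots,\xi_J\in\mathbb R^d$, a one-hidden-layer network $\mathsf E$ approximating the exponential, and a two-hidden-layer network $\mathsf Q$ approximating division. With $t=t_k$, put
$$e_j(y)=\mathsf E\big(g(e^{-t}y+\sigma_t\xi_j)-g(e^{-t}y)\big),$$
$$s_k^g(y)_i=-y_i+\frac{e^{-t}}{\sigma_t}\,\mathsf Q\Big(\frac1J\sum_j\xi_{j,i}\,e_j(y),\ \frac1J\sum_je_j(y)\Big).\tag{1}$$
This is a ReLU network with a skip connection and three more hidden layers than $g$. The weights of $g$ are shared across nodes and times.

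## 3 Problem and main results

Let $p_0=q_f$. Our general result needs two assumptions.

**Assumption 1.** The ball $\Omega=\{|x|\le R\}$ satisfies $p_0(\Omega)\ge1-\epsilon$.

**Assumption 2.** After adding a constant to $f$, some $\phi\in K\mathcal F_L$ satisfies $\sup_\Omega|f-\phi|\le\epsilon$.

The assumptions of Cole and Lu imply both. Their growth and normalization conditions, imposed outside a radius $r_f$, give $R^2=O(r_f^2+d+\log(1/\epsilon))$. A network of norm $\eta$ in their convention gives $K\le(1+2LR)\eta$; see Appendix G.

### 3.1 General results

**Proposition 1 (Approximation error).** *Let $\tau\in(0,1/2)$. There are a grid with $M\le(2d\Lambda/\tau)^C$, frozen components, and a function $\ell_0$ such that, for every $\Lambda$-Lipschitz $g$:*

*(a) $s_k^g$ is within $\tau$, uniformly on $\mathbb R^d$, of the time-$t_k$ score of the forward process started from $q_g$;*

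*(b) $\mathrm{KL}(q_g\|p_{\mathbf s^g})\le\tau$;*

*(c) $|\ell(\mathbf s^g,x)+\log q_g(x)-\ell_0(x)|\le\tau(1+|x|)^2$ for all $x$.*

*If these properties are required only for $g$ of Barron norm at most $B=\Lambda$ (Section 3.2), then $J$ and the sizes of $\mathsf E,\mathsf Q$ can be bounded by $e^{CB^2}(d/\tau)^C$.*

Part (c) implies that the statistical cost depends only on the class of $g$, whatever the size of the frozen components.

**Proposition 2 (Generalization error).** *Let the data have density $p$ of type $(a,\rho)$, and let $\mathcal G$ be a class of $\Lambda$-Lipschitz networks. Take $\tau=\epsilon^2\delta/(9d\rho^2)$ in Proposition 1, and let $\mathbf s^{\hat g}$ be an empirical risk minimizer over $\{\mathbf s^g:g\in\mathcal G\}$. Then $\mathrm{TV}(q_{\hat g},\hat p)\le\epsilon$, and each of the following holds with probability at least $1-3\delta$.*

*(a) If $\mathcal G\subset w+K\mathcal F_L$ for a fixed function $w$, then*
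$$\mathrm{KL}(p\|q_{\hat g})\le\inf_{g\in\mathcal G}\mathrm{KL}(p\|q_g)+CK\sqrt{\frac{\rho^2(L+\log(1/\delta))+a\log 2d}{N}}+3\epsilon^2.$$

*(b) If $\mathcal G$ is finite, then*
$$\mathrm{TV}(p,q_{\hat g})^2\le\min_{g\in\mathcal G}\mathcal D_2(p\|q_g)+\frac{3\log(|\mathcal G|/\delta)}N+3\epsilon^2.$$

**Proposition 3 (Distribution estimation error).** *There is a class of networks (1), depending only on $d,R,K,L,\epsilon,\delta$, with the following property. Let Assumptions 1 and 2 hold, and train on the observations that fall in $\Omega$. If*
$$N\ge CK^2R^2\big(L+\log(1/\delta)\big)\,\epsilon^{-4},$$
*then $\mathrm{TV}(p_0,\hat p)\le C\epsilon$ with probability at least $1-3\delta$.*

### 3.2 Examples

**Infinite-width networks.** The Barron ball $\mathcal B(B)$ consists of the functions
$$f(x)=\int(\theta\cdot\tilde x)^+\,\mu(d\theta),$$
where $\mu$ is a signed measure on $\{\|\theta\|_1=1\}$ of total variation at most $B$. The associated norm $\|\cdot\|_{\mathcal B}$ is the one used by Cole and Lu.

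**Proposition 4 (Upper bounds for the Barron ball).** *Suppose that either*
$$\text{(a)}\quad N\ge CB^2\big(B^2\log(1/\delta)+\log d\big)\epsilon^{-4},$$
*or*
$$\text{(b)}\quad N\ge(2dB)^C\epsilon^{-4+\frac6{d+3}}+\epsilon^{-2}\log(1/\delta).$$
*Then there is a class $\mathcal G\subset B\mathcal F_1$ such that, for every $f\in\mathcal B(B)$, the SGM trained over $\{\mathbf s^g:g\in\mathcal G\}$ satisfies $\mathrm{TV}(q_f,\hat p)\le C\epsilon$ with probability at least $1-4\delta$. It uses at most $(dB/(\epsilon\delta))^C$ steps and networks of size at most $e^{CB^2}(dN/\delta)^C$.*

Let $N^*(d,B,\epsilon)$ be the least sample size at which some estimator, of any kind, has total variation error at most $\epsilon$ with probability at least $2/3$ for every $f\in\mathcal B(B)$.

**Proposition 5 (Lower bounds).** *Let $\epsilon\le c$.*

*(a) For every $d\ge1$,*
$$N^*\ge c\,d^{-5}B^{\frac{2d}{d+3}}\,\epsilon^{-4+\frac6{d+3}}.$$

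*(b) For $d\ge20\log(B/\epsilon)$,*
$$N^*\ge \frac{c\,B^2(B^2+\log d)}{\epsilon^4\log^9(B/\epsilon)}.$$

Together, Propositions 4 and 5 give the two rates in the abstract. They also show that the bound in Proposition 3 is attained up to logarithms on the Barron ball with $d=\lceil20\log(B/\epsilon)\rceil$. There one can take $K=B$ and $R=B+O(\sqrt{\log(B/\epsilon)})$.

Weight sharing is not needed for the exponent 4 or for polynomial dependence on $d$. Let $\mathrm{clip}_B$ denote projection onto $[-B,B]$, and set
$$\mathcal S_k=\Big\{y\mapsto-y+\big(\mathrm{clip}_B(\phi_i(y)/\sigma_{t_k})\big)_{i\le d}:\ \phi_1,\dots,\phi_d\in K\mathcal F_4\Big\}.$$
Minimization over $\mathcal S_1\times\dots\times\mathcal S_M$ splits into one problem for each time.

**Proposition 6 (Networks without weight sharing).** *Put $\Gamma=\exp\big(B^2+B\sqrt{\log(d/\epsilon)}\big)$. There are $K\le\Gamma^C$ and a grid with $M\le(dB/\epsilon)^C$ such that, for $f\in\mathcal B(B)$ and $N\ge\Gamma^Cd^2\epsilon^{-4}$, the SGM trained over $\prod_k\mathcal S_k$ satisfies $\mathbb E\,\mathrm{KL}(q_f\|\hat p)\le C\epsilon^2$.*

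**Gaussian mixtures.** The mixture result of Cole and Lu restricts the bandwidths, and at unit bandwidth requires at least $e^{d/2}\epsilon^{-24}$ samples. Proposition 3 gives the following.

**Proposition 7 (Arbitrary bandwidths).** *Let $p_0=\frac12\mathcal N(x_1,b_1^2I)+\frac12\mathcal N(x_2,b_2^2I)$, with $|x_i|,b_i,1/b_i\le A$ and $A\ge2$. The conclusion of Proposition 3 holds for $N\ge(dA\log(1/\epsilon))^C\epsilon^{-4}\log(1/\delta)$.*

This example only illustrates the general bound. Estimators designed for mixtures achieve the parametric rate.

## 4 Conclusion

Denoising score matching learns Barron tilts with the minimax number of samples, up to constants in fixed dimension and logarithms in high dimension. The guarantees are statistical, and we do not show that the empirical risk can be minimized efficiently. Our size bound for Barron targets is exponential in $B^2$, and Proposition 3 gives no bound on network size or step count. The exact dependence on $B$ in small dimension remains open, as does the question of whether unshared networks attain the exponent $4-6/(d+3)$ on the whole Barron ball.

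# Appendix

## A Properties of the score function and process density

Let $g$ be $\Lambda$-Lipschitz and put $D=2d\Lambda$. For Barron functions we take $\Lambda=B$. Let $q_t$ be the forward density started from $q_g$, and put
$$u_t=\log(q_t/\gamma),\qquad v_t=\nabla u_t.$$
The score is $-y+v_t(y)$. We often use $\sigma_t^2\ge\min(t,1/2)$, which gives
$$h\sum_k\sigma_{t_k}^{-1}\le\int_0^T\sigma_t^{-1}dt\le CT.$$

**Lemma 1.** *For $\sigma\in(0,1]$, let $W(z,\sigma)$ be the mean of the law $\pi(d\xi)\propto e^{g(z+\sigma\xi)}\gamma(d\xi)$.*

*(i) $v_t(y)=e^{-t}\sigma_t^{-1}W(e^{-t}y,\sigma_t)$ and $|v_t|\le e^{-t}\Lambda$.*

*(ii) The laws $q_g$, $q_t$ and $\pi$ have type $(1,\Lambda)$. Each satisfies $\mathbb Ee^{|X|^2/(8D^2)}\le C$.*

*(iii) For $t>0$,*
$$|\nabla v_t|\le \frac{D^C}{\sigma_t},\qquad|\partial_tv_t(y)|\le \frac{D^C(1+|y|)}{\sigma_t^2},\qquad|u_t(y)|\le D^Ce^{-t}(1+|y|).$$

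*Proof.* (i) By reversibility, $e^{u_t(y)}=\mathbb Ee^{g(e^{-t}y+\sigma_t\xi)}/\int e^gd\gamma$. Differentiation gives $v_t(y)=e^{-t}\mathbb E_\pi\nabla g(e^{-t}y+\sigma_t\xi)$. Gaussian integration by parts gives $\mathbb E_\pi\xi=\sigma\mathbb E_\pi\nabla g$.

(ii) This is the standard coupling by a Föllmer-type drift. The reversed process has drift $-y+2v_t(y)$. Variation of constants over a horizon $S$ gives
$$X_0=e^{-S}X_S+\sigma_SZ+\int_0^S2e^{-t}v_t(X_t)\,dt,\qquad Z\sim\gamma .$$
By (i), the integral has norm at most $\Lambda$. Let $S\to\infty$ and take a weak subsequential limit of its joint law with $Z$. This proves the claim for $q_g$. The laws $q_t$ and $\pi$ are also tilts by $\Lambda$-Lipschitz functions. The moment bound follows from $|X|^2\le2|Z|^2+2\Lambda^2$.

(iii) We have $\partial_zW=\mathrm{Cov}_\pi(\xi,\nabla g)$ and $\partial_\sigma W=\mathrm{Cov}_\pi(\xi,\xi\cdot\nabla g)$. Both are bounded by $D^C$, by (ii). The first two bounds follow from (i), since $\dot\sigma_t=e^{-2t}/\sigma_t$ and $\frac d{dt}\log(e^{-t}/\sigma_t)=-\sigma_t^{-2}$.

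For the third, $u_t$ is $e^{-t}\Lambda$-Lipschitz and $\int u_t\,d\gamma\le0\le\int u_t\,dq_t$. Hence $|u_t(0)|\le D^Ce^{-t}$. ∎

**Lemma 2.** *For Lipschitz vector fields $s_k$,*
$$\mathrm{KL}(q_g\|p_{\mathbf s})\le2h\sum_k\|s_k-\nabla\log q_{t_k}\|_{L^2(q_{t_k})}^2+D^CT\sqrt h .$$

*Proof.* We follow Chen et al. (2023). The sampler solves the reverse SDE with its score frozen on each step. Both its drift and the true reverse drift grow at most linearly in the supremum of the path. Girsanov's theorem therefore applies (Karatzas and Shreve, 1991, Corollary 3.5.16). With data processing, it gives
$$\mathrm{KL}(q_g\|p_{\mathbf s})\le\mathrm{KL}(q_T\|\gamma)+\sum_k\int_{t_{k-1}}^{t_k}\mathbb E|s_k(X_{t_k})-\nabla\log q_t(X_t)|^2dt .$$
The first term is at most $D^Ce^{-T}\le D^Ch$.

For $t\in[t_{k-1},t_k]$ we have $\mathbb E|X_{t_k}-X_t|^2\le D^Ch$. Consider $\mathbb E|\nabla\log q_{t_k}(X_{t_k})-\nabla\log q_t(X_t)|^2$. For $k=1$, it is at most $D^C$ by Lemma 1(i). For $k\ge2$, we have $h\le\sigma_t^2$, and Lemma 1(iii) bounds it by
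$$D^C(h\sigma_t^{-2}+h^2\sigma_t^{-4})\le D^C\sqrt h/\sigma_t .$$
Integration in $t$ completes the proof. ∎

**Lemma 3.** *Let $s_k^\circ(y)=-y$ and $\ell_0(x)=\ell(\mathbf s^\circ,x)+\log\gamma(x)$. If $\sup_{k,y}|s_k(y)-\nabla\log q_{t_k}(y)|\le\sqrt h$, then*
$$|\ell(\mathbf s,x)+\log q_g(x)-\ell_0(x)|\le D^CT\sqrt h\,(1+|x|)^2 .$$

*Proof.* Fix $x$ and put $y_t=e^{-t}x+\sigma_t\xi$. Define
$$A_t(v,x)=\mathbb E_\xi\big[|v(y_t)|^2+2v(y_t)\cdot(\xi/\sigma_t-y_t)\big].\tag{2}$$
Expanding the square gives $\ell(\mathbf s,x)-\ell(\mathbf s^\circ,x)=h\sum_kA_{t_k}(s_k-s_k^\circ,x)$. Replacing each $s_k-s^\circ_k$ by $v_{t_k}$ changes this sum by at most $D^CT\sqrt h(1+|x|)$.

Let $\alpha(t)=A_t(v_t,x)$ and $\mathcal L=\Delta-y\cdot\nabla$. Since $\partial_tu_t=\mathcal Lu_t+|v_t|^2$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb Eu_t(y_t)=\mathbb E\big[2\mathcal Lu_t(y_t)+|v_t(y_t)|^2\big]=\alpha(t).$$
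Thus $\int_0^T\alpha=\mathbb Eu_T(y_T)-u_0(x)$, where $|\mathbb Eu_T(y_T)|\le D^Ch(1+|x|)$.

Lemma 1 and differentiation of (2) give $|\alpha|\le D^C(1+|x|)\sigma_t^{-1}$ and $|\alpha'|\le D^C(1+|x|)^2\sigma_t^{-3}$. Consequently
$$\Big|h\sum_k\alpha(t_k)-\int_0^T\alpha\Big|\le h|\alpha(h)|+\int_0^h|\alpha|+h\int_h^T|\alpha'|\le D^CT\sqrt h(1+|x|)^2 .$$
Since $u_0=\log q_g-\log\gamma$, the lemma follows. ∎

## B High-level proof sketch

Subtracting $g(e^{-t}y)$ in (1) keeps the argument of the exponential bounded, uniformly in $y$ and $g$. One set of frozen components therefore works for the whole class. Lemma 3 then turns score matching into approximate likelihood maximization.

For the fixed-dimensional rate, we expand a Barron function in second differences of neurons. At scale $2^{-j}$, a difference has height about $2^{-j}$ and is supported on a set of probability about $2^{-j}$. Its squared norm is thus about $8^{-j}$, which produces the 3 in $d+3$.

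The lower bound $B^4$ uses the norm budget twice. Half of it moves the mass to many modes at distance nearly $B$ from the origin. There each neuron is larger by a factor of nearly $B$, and the other half changes the weights of the modes.

## C Proofs for approximation

*Proof of Proposition 1.* Take $h=(\tau/D)^{C_1}$, with $C_1$ a large absolute constant, and put $\kappa=h/\sqrt d$. We will make the output of $\mathsf Q$ in (1) approximate $W_i(e^{-t}y,\sigma_t)$ to within $\kappa$. By Lemma 1(i), the score error is then at most $\sqrt d\,\kappa/\sigma_{t_k}\le\sqrt h$. Parts (a)–(c) follow from this and Lemmas 2 and 3.

**Step 1: truncation.** Let $r=\Lambda+C\sqrt{\log(D/\kappa)}$ and $Q=[-r,r]^d$. Lemma 1(ii) gives $\pi(Q^c)\le2de^{-(r-\Lambda)^2/2}$. By Cauchy–Schwarz,
$$|\mathbb E_\pi[\xi_i\mid Q]-W_i|\le C\Lambda\,\pi(Q^c)^{1/2}\le\kappa/3 .$$
Put $H(\xi)=g(z+\sigma\xi)-g(z)$. On $Q$ we have $|H|\le b$, where $b=\Lambda r\sqrt d$ in general and $b=Br$ for $g\in\mathcal B(B)$. With $\gamma_Q=\gamma(\cdot\mid Q)$,
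$$\mathbb E_\pi[\xi_i\mid Q]=\frac{F_i}G,\qquad F_i=\int\xi_ie^Hd\gamma_Q,\qquad G=\int e^Hd\gamma_Q .$$
Here $G\ge e^{-b}$ and $|F_i/G|\le r$. Errors of at most $\kappa'=\kappa e^{-b}/(12r)$ in $F_i$ and $G$ therefore change the ratio by at most $2e^b(1+r)\kappa'\le\kappa/3$.

**Step 2: the nodes.** As $g,z,\sigma$ vary, the integrands are uniformly Lipschitz on $Q$. Empirical measures of $\gamma_Q$ converge in the 1-Wasserstein distance. Hence one finite set of nodes in $Q$ computes all these integrals to within $\kappa'/2$.

For $g\in\mathcal B(B)$ we can bound $J$. A neuron contributes $(\sigma w\cdot\xi+\beta)^+-\beta^+$ to $H$, where $\|w\|_1\le1$ and $\beta\in\mathbb R$. Clipping $\beta$ to $[-r,r]$ does not change this function on $Q$. So every $H$ lies in the uniform closure of $3rB\mathcal F_1$ on $Q$.

Draw the nodes independently from $\gamma_Q$, which has type $(0,r\sqrt d)$. The maps $u\mapsto\tilde\xi_{j,i}(e^u-1)$ vanish at zero and are $re^b$-Lipschitz on $[-b,b]$. By symmetrization, contraction (Appendix G) and Lemma 4 below, the expected largest quadrature error over all $i,g,z,\sigma$ is at most $(Dr)^Ce^bJ^{-1/2}$. Thus $J=\lceil(Dr/\kappa)^Ce^{4b}\rceil$ suffices.

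**Step 3: the helper networks.** By Appendix G, we can choose $\mathsf E$ within $\kappa'/(2r)$ of the exponential on $[-b,b]$. We can also choose $\mathsf Q$ within $\kappa/3$ of $u/v$ for $|u|\le2re^b$ and $e^{-b}/2\le v\le2e^b$. Their path norms are at most $(2re^b)^C$ and their sizes at most $(re^b/\kappa)^C$. The total error is at most $\kappa$.

In the Barron case,
$$b=Br\le CB^2+CB\sqrt{\log(d/\tau)}\le CB^2+C\log(d/\tau),\tag{3}$$
which gives the size bound. ∎

## D Generalization error

**Lemma 4.** *Let $X_1,\dots,X_n$ be i.i.d. of type $(a,\rho)$, and let $\omega_i$ be independent uniform signs. Put $S_L=\sup_{\phi\in\mathcal F_L}|\sum_i\omega_i\phi(X_i)|$. Then $\mathbb ES_L^2\le Cn(\rho^2L+a\log2d)$. With probability at least $1-\delta$,*
$$\sup_{\phi\in\mathcal F_L}|P_n\phi-\mathbb E\phi|\le C\sqrt{\frac{\rho^2(L+\log(1/\delta))+a\log2d}{n}} .$$

*Proof.* We use the peeling argument of Golowich et al. (2018). We have $S_L=\sup_{\phi\in\mathcal F_{L-1}}|\sum_i\omega_i\phi(X_i)^+|$. Symmetry and contraction give $\mathbb Ee^{\lambda S_L}\le2\,\mathbb Ee^{\lambda S_{L-1}}$ for $\lambda>0$. Also,
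$$S_0\le a\Big\|\sum_i\omega_iZ_i\Big\|_\infty+\Big|\sum_i\omega_i\tilde V_i\Big| .$$
The two terms have means at most $a\sqrt{2n\log2d}$ and $2\rho\sqrt n$. Apply Gaussian concentration to the first and the bounded differences inequality to the second. By Cauchy–Schwarz,
$$\mathbb Ee^{\lambda S_L}\le2^L\exp\Big(C\lambda\sqrt{n(\rho^2+a\log2d)}+C\lambda^2n\rho^2\Big).$$
Symmetrization gives $\mathbb E\exp(\lambda n\sup_\phi|P_n\phi-\mathbb E\phi|)\le\mathbb Ee^{2\lambda S_L}$. Both claims follow from Chernoff's bound. ∎

*Proof of Proposition 2.* The first claim follows from Proposition 1(b) and Pinsker's inequality. Since $\mathbb E(1+|X|)^2\le9d\rho^2$, Markov's inequality gives $\tau P_N(1+|x|)^2\le\epsilon^2$ with probability at least $1-\delta$. On this event, Proposition 1(c) yields
$$P_N\log(q_g/q_{\hat g})\le3\epsilon^2\qquad\text{for all }g\in\mathcal G.\tag{4}$$

(a) Write
$$\mathrm{KL}(p\|q_{\hat g})-\mathrm{KL}(p\|q_g)=P_N\log(q_g/q_{\hat g})+(\mathbb E_p-P_N)(g-\hat g).$$
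Since $g-\hat g\in2K\mathcal F_L$, the claim follows from (4) and Lemma 4.

(b) This is the classical argument of Barron and Cover (1991). Markov's inequality and a union bound show that, with probability at least $1-\delta$, every $g\in\mathcal G$ satisfies
$$-2\log\int\sqrt{pq_g}\le P_N\log(p/q_g)+\frac{2\log(|\mathcal G|/\delta)}N .$$
The left side is at least $\mathrm{TV}(p,q_g)^2$. Let $g^*$ minimize $\mathcal D_2(p\|q_g)$. By Markov's inequality again, with probability at least $1-\delta$,
$$P_N\log(p/q_{g^*})\le\mathcal D_2(p\|q_{g^*})+\frac{\log(1/\delta)}N .$$
Combine these two bounds with (4). ∎

## E Distribution estimation and proofs for the examples

### E.1 The general bound

*Proof of Proposition 3.* Let $(z_i)$ be dense in the unit sphere, and put $w_m(x)=-m\sum_{i\le m}(z_i\cdot x-R)^+$. These networks vanish on $\Omega$ and decrease to $-\infty$ outside it. By dominated convergence, some $w=w_m$ satisfies
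$$\int_{\Omega^c}e^{K|x|+w}d\gamma\le\epsilon^2e^{-KR}\gamma(\Omega).$$
Take $\mathcal G=w+K\mathcal F_L$. This class is uniformly Lipschitz and does not depend on $f$. Every $g\in\mathcal G$ has $q_g(\Omega^c)\le\epsilon^2q_g(\Omega)$.

Let $p=p_0(\cdot\mid\Omega)$, which has type $(0,R)$ and is within $\epsilon$ of $p_0$ in total variation. For $g=w+\phi$, with $\phi$ from Assumption 2, Hoeffding's lemma gives
$$\mathrm{KL}(p\|q_g)=\log\mathbb E_pe^{\phi-f}-\mathbb E_p(\phi-f)-\log q_g(\Omega)\le\tfrac32\epsilon^2 .$$
With probability at least $1-e^{-N/8}\ge1-\delta$, at least $N/2$ observations lie in $\Omega$. Given their number, they are i.i.d. from $p$. Apply Proposition 2(a), Pinsker's inequality and the triangle inequality. ∎

### E.2 A net for the Barron ball

Put $\langle x\rangle=\|\tilde x\|_1$ and $\Theta=\{\theta\in\mathbb R^{d+1}:\|\theta\|_\infty=1\}$. Define the slab $U(\theta,s)=\{x:|\theta\cdot\tilde x|\le s\langle x\rangle\}$.

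**Lemma 5.** *Let $f\in\mathcal B(B)$ and $\varpi(x)=\langle x\rangle^2e^{|x|^2/(16D^2)}q_f(x)$. Then $\int_{U(\theta,s)}\varpi\le D^Cs$ for all $\theta\in\Theta$ and $s\in(0,1]$.*

*Proof.* Write $\theta=(w,b)$ and let $i$ maximize $|w_i|$. Either $|w_i|=1$ or $|b|=1$. In both cases, every $x\in U(\theta,s)$ satisfies $(|w_i|+s)\langle x\rangle\ge1$.

Fix a line parallel to the $i$th axis. If its intersection with $U(\theta,s)\cap\{\langle x\rangle\le A\}$ is nonempty, that intersection has length at most
$$\min\Big(2A,\frac{2sA}{|w_i|}\Big)\le\frac{4sA}{|w_i|+s}\le4sA^2.$$
Summing over dyadic $A$ gives $\int\mathbf 1_{U(\theta,s)}\langle x\rangle^{-3}dx_i\le32s$ on the line. Therefore
$$\int_{U(\theta,s)}\varpi\le32s\int\sup_{x_i}\big(\langle x\rangle^3\varpi\big)\,dx_{-i}\le32s\int\big|\partial_i(\langle x\rangle^3\varpi)\big|\,dx .$$
Almost everywhere, $|\partial_i\log(\langle x\rangle^3\varpi)|\le5+2|x|+B$. By Lemma 1(ii) and Cauchy–Schwarz, the last integral is at most $D^C$. ∎

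**Lemma 6.** *Let $\mathcal A\subset B\mathcal F_1$ be nonempty, and let $n\ge D^C$ be an integer. There is $\mathcal G\subset\mathcal A$ with $\log|\mathcal G|\le Cdn$ such that, for all $f\in\mathcal A$,*
$$\min_{f'\in\mathcal G}\mathcal D_2(q_f\|q_{f'})\le D^Cn^{-1-3/d}.$$

*Proof.* **Step 1: decomposition.** Let $\phi_\theta=(\theta\cdot\tilde x)^+$ and $\Theta_j=\Theta\cap2^{-j}\mathbb Z^{d+1}$. Then $|\Theta_j|\le2(d+1)(2^{j+1}+1)^d\le2^{(j+4)d}$.

For $j\ge1$ and $\theta\in\Theta_j$, round all coordinates up, respectively down, to multiples of $2^{1-j}$. This gives $\theta',\theta''\in\Theta_{j-1}$ with midpoint $\theta$. Set
$$\Delta_{j,\theta}=\phi_\theta-\tfrac12(\phi_{\theta'}+\phi_{\theta''}),\qquad\Delta_{0,\theta}=\phi_\theta.$$
Since the ReLU is linear on each half-line,
$$|\Delta_{j,\theta}(x)|\le2^{-j}\langle x\rangle\mathbf 1_{U(\theta,2^{-j})}(x).\tag{5}$$

Each $f\in\mathcal A$ is a combination of the $\phi_\theta$, $\theta\in\Theta$, with coefficients of $\ell^1$ norm at most $B$. Let $I=2\lceil\log_2n\rceil$. Round the parameters to $\Theta_I$ and apply the definition of $\Delta_{j,\theta}$ repeatedly. This yields
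$$f=R_f+\sum_{j=0}^I\sum_{\theta\in\Theta_j}c_{j,\theta}\Delta_{j,\theta},\qquad\sum_\theta|c_{j,\theta}|\le B,\qquad|R_f|\le B\langle x\rangle n^{-2}.$$

**Step 2: sampling and counting.** Let $j_*$ be the integer with $2^{j_*d}\le n<2^{(j_*+1)d}$. Put
$$m_j=n2^{4(j_*-j)}\quad(j\le j_*),\qquad m_j=\lceil n2^{j_*-j}\rceil\quad(j>j_*).$$
Then $m_j\ge n2^{-j}$ and
$$\sum_j8^{-j}/m_j\le C8^{-j_*}/n\le Cn^{-1-3/d}.\tag{6}$$
We apply Maurey's sampling method at each level. Take $m_j$ independent draws, each equal to $B\,\mathrm{sign}(c_{j,\theta})\Delta_{j,\theta}$ with probability $|c_{j,\theta}|/B$ and to zero with the remaining probability. Let $g$ be the sum over $j$ of their averages.

At level $j$ the draws come from a list of at most $A_j=2^{(j+6)d}$ functions that does not depend on $f$. The number of possible averages is at most
$$\binom{m_j+A_j}{m_j}\le\min\Big\{\big(e(1+m_j/A_j)\big)^{A_j},\ \big(e(1+A_j/m_j)\big)^{m_j}\Big\}.$$
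Put $l=|j-j_*|$. For $j\le j_*-6$ we have $A_j\le64n2^{-l}$. The first bound increases with $A_j$, so its logarithm is at most $Cnl2^{-l}$. For $j>j_*-6$, the logarithm of the second is at most $Cd(l+1)(n2^{-l}+1)$. Summing over $j\le I$ shows that $g$ lies in a fixed set of log-cardinality at most $Cd(n+I^2)\le Cdn$.

**Step 3: exponential moments.** Fix $x$. Write $H=g-f=H_0-R_f$, where $H_0$ is a sum of independent centered variables $Y$. Those at level $j$ are bounded by $2B2^{-j}\langle x\rangle/m_j\le2B\langle x\rangle/n$. The squares of these bounds sum, over all the variables, to at most $8B^2\langle x\rangle^2/n$. By (5),
$$\mathrm{Var}\,H_0\le\mathsf v(x):=B\langle x\rangle^2\sum_j\frac{4^{-j}}{m_j}\sum_\theta|c_{j,\theta}|\mathbf 1_{U(\theta,2^{-j})}(x).$$

Let $M_\pm=\mathbb Ee^{\pm6H_0}\ge1$. Hoeffding's lemma gives $M_\pm\le e^{CB^2\langle x\rangle^2/n}$. The inequality $\mathbb Ee^{\pm6Y}-1\le18e^{6\|Y\|_\infty}\mathbb EY^2$ gives $\log M_\pm\le18e^{12B\langle x\rangle/n}\mathsf v(x)$. Now use $M_\pm-1\le M_\pm\log M_\pm$ and $2\cosh3H\le\cosh6H_0+\cosh6R_f$ to obtain
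$$\mathbb E\cosh(3H(x))-1\le C\big(\mathsf v(x)+B^2\langle x\rangle^2n^{-4}\big)e^{CB^2\langle x\rangle^2/n}.$$
For $n\ge D^C$, the last exponential is at most $Ce^{|x|^2/(16D^2)}$. Integrate against $q_f$, and apply Lemma 5 and (6). Some realization $g=g(f)$ then satisfies
$$\mathbb E_{q_f}[\cosh(3(g-f))-1]\le\beta:=D^Cn^{-1-3/d}.\tag{7}$$

**Step 4: moving the net into $\mathcal A$.** Let $\mathcal G$ contain one element of each nonempty fibre of the map $f\mapsto g(f)$. Suppose that $g(f)=g(f')=g$, and put $H=g-f$, $H'=g-f'$. We use $\log u\le u-1$, Jensen's inequality, and $e^u-1-u\le2(\cosh u-1)$. By (7),
$$\log\int\frac{q_f^4}{q_g^3}\le\mathbb E_{q_f}[3e^H+e^{-3H}-4]\le8\beta,$$
$$\log\int\frac{q_g^3}{q_{f'}^2}\le\mathbb E_{q_{f'}}[e^{3H'}-1-3H']\le2\beta .$$
Cauchy–Schwarz gives $\mathcal D_2(q_f\|q_{f'})\le5\beta$. ∎

### E.3 Proofs of the upper bounds

*Proof of Proposition 4.* Let $\mathcal A$ consist of the networks in $B\mathcal F_1$ of width $m=\lceil D^CN/\delta^2\rceil$. We first reduce to $f\in\mathcal A$.

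Sample $m$ neurons from the representation of $f$ to obtain an unbiased approximation $f_m\in\mathcal A$. For $H=f_m-f$, Hoeffding's lemma and Lemma 1(ii) give
$$\mathbb E\,\mathrm{KL}(q_f\|q_{f_m})\le\mathbb E\,\mathbb E_{q_f}[e^H-1-H]\le\mathbb E_{q_f}e^{B^2|\tilde x|^2/(2m)}-1\le\delta^2/N .$$
Fix a realization attaining this bound. The laws of the two training samples are within $\delta$ in total variation, and $\mathrm{TV}(q_f,q_{f_m})\le N^{-1/2}\le\epsilon$. So we may assume $f\in\mathcal A$, at a cost of $\delta$ in probability and $\epsilon$ in error.

The data have type $(1,B)$ by Lemma 1. In case (a), apply Proposition 2(a) with $\mathcal G=\mathcal A$. In case (b), take $n=\lceil D^C\epsilon^{-2d/(d+3)}\rceil$ in Lemma 6. The resulting net has approximation error at most $\epsilon^2$, and $\log|\mathcal G|\le Cdn\le N\epsilon^2$. Apply Proposition 2(b). The bounds on size and step count come from Proposition 1. ∎

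*Proof of Proposition 6.* Use the Barron construction of Appendix C with $\tau=\epsilon^2$. For $g\in B\mathcal F_1$, each input to $\mathsf E$ belongs to $3rB\mathcal F_1$ as a function of $y$. By (3) and the composition rule in Appendix G, the output of $\mathsf Q$ belongs to $K\mathcal F_4$ with $K\le\Gamma^C$.

Take $g_m\in B\mathcal F_1$ converging pointwise to $f$. Then $s_k^{g_m}\to s_k^f$ pointwise. Clipping cannot increase the error, because $|v_t|\le B$. By dominated convergence,
$$\inf_{s\in\mathcal S_k}\|s-\nabla\log q_{t_k}\|^2_{L^2(q_{t_k})}\le h .$$

Fix $t=t_k$. Up to a term independent of $s$, the loss at this time is (2). Jensen's inequality moves $\mathbb E_\xi$ outside the supremum of the empirical process, so each observation receives its own noise vector. Coordinate $i$ of observation $j$ then contributes the function
$$u\mapsto\mathrm{clip}_B(u)^2+2\,\mathrm{clip}_B(u)\,Y_{j,i},$$
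evaluated at $\phi_i/\sigma_t$, where $Y_j$ is that observation's value of $\xi/\sigma_t-y_t$. This function vanishes at zero and is $2(B+|Y_{j,i}|)$-Lipschitz. Lemma 1(ii) gives $\mathbb E\max_jY_{j,i}^2\le CB^2\sigma_t^{-2}\log2N$. Symmetrization, contraction, Cauchy–Schwarz and Lemma 4 now give
$$\mathbb E\sup_{s\in\mathcal S_k}\big|(P_N-\mathbb E)A_t(s-s_k^\circ,\cdot)\big|\le\frac{CdKB^2}{\sigma_t^2}\sqrt{\frac{\log(2N)\log(2d)}N}.$$

The excess population denoising risk equals the squared score error. Also, $h\sum_k\sigma_{t_k}^{-2}\le C\log(D/\epsilon)$. Lemma 2 therefore gives
$$\mathbb E\,\mathrm{KL}(q_f\|\hat p)\le C\epsilon^2+CdKB^2\log(D/\epsilon)\sqrt{\frac{\log(2N)\log(2d)}N}.$$
The last term decreases in $N$. At the stated threshold it is at most $\epsilon^2$, since a power of $\Gamma$ absorbs $K$, $B$ and the logarithms. ∎

*Proof of Proposition 7.* Assumption 1 holds with $R=A(1+\sqrt d+\sqrt{2\log(1/\epsilon)})$. We can write $f=Q_1+\log(1+e^{Q_2})$, where $Q_1,Q_2$ are sums of univariate quadratics with coefficients bounded by $(dA)^C$. Interpolate these quadratics and $u\mapsto\log(1+e^u)$ as in Appendix G. This gives Assumption 2 with $L=2$ and $K\le(dAR)^C$, at any accuracy. Apply Proposition 3. ∎

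## F Proofs of the lower bounds

We use Fano's inequality in the following form. Suppose that $m$ laws are pairwise more than $2\epsilon$ apart in total variation, and each has KL divergence at most $\beta$ from a common law. If $N\beta+\log2\le\frac12\log m$, then every estimator has error exceeding $\epsilon$ with probability at least $1/2$ under one of them.

**Lemma 7.** *There is an absolute constant $c_0\in(0,1/4]$ with the following property. Let $p=q_{f_0}$. Let $\psi_1,\dots,\psi_n$ have mean zero under $p$, Gram matrix at least $I/100$, and $\mathbb E_p\exp(n^{-1}\sum_j\psi_j^2)\le3$. Suppose that $n\ge1/c_0$ and $\eta:=\epsilon/c_0\le c_0$. Put*
$$H_\omega=\eta n^{-1/2}\sum_j\omega_j\psi_j.$$
*If $f_0+H_\omega\in\mathcal B(B)$ for all $\omega\in\{\pm1\}^n$, then $N^*\ge cn/\epsilon^2$.*

*Proof.* For uniform $\omega$, Hoeffding's lemma gives $\mathbb E_\omega\mathbb E_pe^{|H_\omega|/\eta}\le6$. So at least half of the sign vectors satisfy $\mathbb E_pe^{|H_\omega|/\eta}\le12$. A Hamming ball of radius $n/4$ has at most $2^ne^{-n/8}$ points. We can therefore select at least $e^{n/8}/2$ of these vectors with pairwise distances at least $n/4$.

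For each selected vector, the exponential moment gives
$$\|H_\omega\|_{L^4(p)}\le C\eta,\qquad\|e^{H_\omega}-1-H_\omega\|_{L^2(p)}\le C\eta^2.$$
Since $\mathbb E_pH_\omega=0$, it follows that
$$\|q_{f_0+H_\omega}/p-1-H_\omega\|_{L^2(p)}\le C\eta^2.$$
In particular, $\mathrm{KL}(q_{f_0+H_\omega}\|p)\le C\eta^2$.

For two selected vectors, $G=H_\omega-H_{\omega'}$ has $\|G\|_2\ge\eta/10$. Hölder's inequality gives $\|G\|_1\ge\|G\|_2^3/\|G\|_4^2\ge c\eta$. The two laws are thus at least $c\eta-C\eta^2$ apart, which exceeds $2\epsilon$ when $c_0$ is small. Apply Fano's inequality. ∎

*Proof of Proposition 5(a).* Take $f_0=0$. Given $n$, let $m=\lceil n^{1/d}\rceil$. Consider the $m^{d-1}$ directions
$$u=\frac{(1,z)}{|(1,z)|},\qquad z\in\{1/m,2/m,\dots,1\}^{d-1}.$$
They satisfy $\|z-z'\|_\infty\le2\sqrt d\,|u-u'|$. Put $\lambda=C_2d$, with $C_2$ a large absolute constant. Choose $n$ frequencies $\nu=\lambda ju$, with integers $m<j\le2m$, using only $\lceil n/m\rceil\le2n/m$ directions.

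We have $|ju-j'u'|^2=(j-j')^2+jj'|u-u'|^2$ and $u\cdot u'\ge0$. Hence the $2n$ points $\pm\nu$ are separated by $\varrho=\lambda/(2\sqrt d)$. Define
$$\psi_\nu(x)=e^{-(u\cdot x)^2/2}\sin(\nu\cdot x).$$
These functions are odd and bounded by 1. With $\Sigma=(I+uu^\top+u'u'^\top)^{-1}$, so that $I/3\preceq\Sigma\preceq I$,
$$\mathbb E_\gamma\psi_\nu\psi_{\nu'}=\frac{\sqrt{\det\Sigma}}2\Big(e^{-(\nu-\nu')^\top\Sigma(\nu-\nu')/2}-e^{-(\nu+\nu')^\top\Sigma(\nu+\nu')/2}\Big).$$
On the diagonal, the first term is $1/(2\sqrt3)$. By volume comparison, all other terms in a row have total absolute value at most
$$\sum_{l\ge1}(2l+3)^de^{-l^2\varrho^2/6}\le\tfrac1{10}.$$
The Gram matrix is therefore at least $I/100$.

The terms of $\sum_\nu\omega_\nu\psi_\nu$ along one direction form a ridge function $\Phi(u\cdot x)$. Here $\Phi(b)=e^{-b^2/2}S(b)$ and $S(b)=\sum_j\omega_j\sin(\lambda jb)$. By Parseval's identity, the averages of $|S|,|S'|,|S''|$ over the period $2\pi/\lambda\le1$ are at most $\sqrt m(2\lambda m)^2$. Since $\Phi(s)=\int\Phi''(b)(s-b)^+db$, the ridge function has Barron norm at most
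$$\int(\sqrt d+|b|)|\Phi''(b)|\,db\le Cd^{5/2}m^{5/2}.$$
Summing over directions gives $\|H_\omega\|_{\mathcal B}\le C\eta\,d^{5/2}n^{1/2+3/(2d)}$. We may thus take
$$n=\Big\lfloor\big(cB/(\epsilon d^{5/2})\big)^{2d/(d+3)}\Big\rfloor .$$
If $n\ge1/c_0$, Lemma 7 proves the claim. Otherwise it suffices to show $N^*\ge c\epsilon^{-2}$. This is the two-point bound for $f=0$ and $f=C\epsilon x_1$, which give Gaussians with means $C\epsilon$ apart. ∎

*Proof of Proposition 5(b).* Let $k$ be the least even integer with $k\ge4\log_2(B/\epsilon)$. Then $2k\le d$. Appending independent Gaussian coordinates shows that $N^*$ is nondecreasing in $d$. Part (a) in dimension $k$ therefore gives
$$N^*\ge ck^{-5}B^2\epsilon^{-4}.\tag{8}$$

**The term $B^4$.** If $B<320k^2$, then (8) implies $N^*\ge ck^{-9}B^4\epsilon^{-4}$. Otherwise, put $b=B/(8k)\ge40k$ and
$$f_0(x)=b\sum_{i\le2k}|x_i|,\qquad\|f_0\|_{\mathcal B}\le B/2.$$
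Under $p=q_{f_0}$ the coordinates are independent and symmetric. For $i\le2k$, the variable $|x_i|-b$ is a standard normal conditioned to exceed $-b$. Thus $V=\sum_{i\le2k}(|x_i|-b)^2$ satisfies $\mathbb E_pe^{V/4}\le8^k$. By Jensen's inequality, $\mathbb E_pe^{V/(12k)}\le2$.

For $S\subset\{1,\dots,2k\}$ of size $k$, and independent uniform signs $\varsigma_i$, define
$$\chi_S(x)=\mathbb E_\varsigma\Big[\Big(\prod_{i\in S}\varsigma_i\Big)\Big|\sum_{i\in S}\varsigma_ix_i\Big|\Big].$$
This function is 1-Lipschitz and has Barron norm at most $2k$. It is odd in each coordinate of $S$ and does not depend on the others. Hence the $\chi_S$ are centered and orthogonal under $p$.

For even integers $s$, we have $\frac14(|s+2|-2|s|+|s-2|)=\mathbf 1_{s=0}$. Averaging first over two of the signs therefore gives
$$|\chi_S(b,\dots,b)|=bc_k,\qquad c_k=2^{2-k}\binom{k-2}{k/2-1}\ge\frac1{2\sqrt k}.$$
Put $\psi_S=\chi_S/(2bc_k)$ and $\zeta=\sqrt{kV}/b$. The symmetry and the Lipschitz bound yield
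$$\big||\psi_S|-\tfrac12\big|\le\zeta,\qquad\mathbb E_pe^{100\zeta^2}\le2 .$$
So $\|\psi_S\|_{L^2(p)}\ge2/5$ and $\psi_S^2\le\frac12+2\zeta^2$. Any $n$ of these functions thus satisfy the Gram and moment conditions of Lemma 7.

Also, $\|\psi_S\|_{\mathcal B}\le16k^{5/2}/B$. Hence $\|H_\omega\|_{\mathcal B}\le B/2$ for
$$n=\big\lfloor B^4/(1024\,\eta^2k^5)\big\rfloor .$$
This choice satisfies $1/c_0\le n\le(B/\epsilon)^4\le2^k\le\binom{2k}k$, so enough sets $S$ are available. Lemma 7 gives $N^*\ge ck^{-5}B^4\epsilon^{-4}$.

**The term $B^2\log d$.** If $d<(B/\epsilon)^3$, then $\log d\le k$ and (8) suffices. Otherwise we use the classical sparse Gaussian mean construction. Let $\eta=C\epsilon$ and $s=\lfloor B^2/(4\eta^2)\rfloor$, so that $1\le s\le d^{2/3}\le d/8$. The sparse Varshamov–Gilbert bound supplies at least $\exp(cs\log(d/s))$ subsets $S\subset\{1,\dots,d\}$ of size $s$ whose pairwise symmetric differences have size at least $s/2$.

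The functions $f_S(x)=\eta s^{-1/2}\sum_{i\in S}x_i$ lie in $\mathcal B(B)$. Their tilts are Gaussians with identity covariance, pairwise more than $2\epsilon$ apart, each at KL divergence $\eta^2/2$ from $\gamma$. Fano's inequality gives $N^*\ge cB^2\epsilon^{-4}\log d$. Combining the two terms proves the claim. ∎

## G Background on neural networks

**Path norms.** Each $\mathcal F_L$ is convex, symmetric, contains the constant 1, and lies in $2\mathcal F_{L+1}$. Induction on $L$ gives the composition rule: if $\phi\in K\mathcal F_L$ and $\psi_1,\dots,\psi_m\in K'\mathcal F_{L'}$, with $K'\ge1$, then $\phi(\psi_1,\dots,\psi_m)\in KK'\mathcal F_{L+L'}$.

Cole and Lu measure a composition of $L$ shallow networks by the product $\eta$ of their norms. This product bounds the path norm computed without biases. Let a preactivation $u$ have bias-free path norm $\alpha$. Then $|u(x)-u(0)|\le\alpha R$ on $\Omega$. Its centered neuron is $(u-u(0)+\beta)^+-\beta^+$ with $\beta=u(0)$, and clipping $\beta$ to $[-\alpha R,\alpha R]$ leaves this unchanged on $\Omega$. Each layer therefore adds at most $2\alpha R$ to the path norm. By induction, the network agrees on $\Omega$, up to an additive constant, with a member of $(1+2LR)\eta\,\mathcal F_L$.

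**Helper functions.** Let $A\ge2$, and let $\varphi$ be $C^2$ on a subinterval of $[-A,A]$, with $|\varphi|,|\varphi'|,|\varphi''|\le A$. Its linear interpolant on $m$ equal pieces has error at most $A^3/m^2$. The slope changes have total absolute value at most $\int|\varphi''|\le2A^2$. The interpolant is therefore a network of width $O(m)$ in $CA^3\mathcal F_1$.

This gives $\mathsf E$. To obtain $\mathsf Q$, interpolate $z=1/v$ in the first hidden layer, and the squares in $uz=\frac14((u+z)^2-(u-z)^2)$ in the second.

**Contraction inequality** (Ledoux and Talagrand, 1991, Theorem 4.12 and its proof). Let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$, let $A\subset\mathbb R^n$ be bounded, and let $G$ be convex and increasing. For independent uniform signs $\omega_i$,
$$\mathbb E\,G\Big(\sup_{a\in A}\sum_i\omega_i\varphi_i(a_i)\Big)\le\mathbb E\,G\Big(\sup_{a\in A}\sum_i\omega_ia_i\Big),$$
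$$\mathbb E\sup_{a\in A}\Big|\sum_i\omega_i\varphi_i(a_i)\Big|\le2\,\mathbb E\sup_{a\in A}\Big|\sum_i\omega_ia_i\Big| .$$
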